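# The exact bias in the semiparametric Bernstein-von Mises theorem for curve alignment, with Gaussian and non-Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two copies of an unknown periodic curve, observed in white noise, differ by a shift. We prove that the marginal posterior of the shift is asymptotically normal with the efficient variance, and we locate its centre to within $o_P(n^{-1/2})$ even when the bias is of much larger order. The bias is the root of a deterministic nonlinear equation. The curve is assumed to have one square integrable derivative. The prior may be non-Gaussian; it must satisfy a moment condition and two conditions on the posterior mean and covariance in the model with known shift. For Gaussian priors we give necessary and sufficient conditions. The bias formula of Castillo [5] is the first step of an iteration for the root. In his example we find the exact range of validity of every step, and the first one fails for smooth enough priors. We also exhibit a Laplace prior which is biased although the Gaussian prior with the same covariance is not.

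*Key words and phrases:* Bernstein-von Mises theorem, semiparametric bias, curve alignment, Gaussian priors, Laplace priors.

*AMS Classification:* 62G05, 62G20.

## 1 Introduction

The Bernstein-von Mises (BvM) theorem is the usual frequentist justification of credible intervals. When an infinite-dimensional nuisance parameter is present, sufficient conditions for it were given in [18], [4], [2], [15] and [6]. Recent contributions include [13] on inverse problems, [17] on frequency estimation and [16], which is based on Stein's method. A recurring obstacle is that the prior on the nuisance may push the marginal posterior away from an efficient estimator.

Less is known about the posterior once this happens. For linear functionals in conjugate Gaussian models it is exactly normal and its bias is explicit [12]. For a nonlinear functional, the closest earlier result is Theorem 1 of Castillo [5] on the alignment of two curves. It concerns Gaussian priors with independent Fourier coefficients, assumes a concentration condition and a uniform expansion of the likelihood, and states a normal approximation with an explicit bias. Here we dispense with these two assumptions and with Gaussianity. We also show that a large bias is in general not given by the formula of [5], and we find what replaces it.

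The data $X=(Y,Z)$ are

$$dY(u)=f(u)\,du+n^{-1/2}dW_1(u),\qquad dZ(u)=f(u-\theta)\,du+n^{-1/2}dW_2(u),\qquad u\in[0,1],$$

with independent Brownian motions $W_1,W_2$. The curve $f$ lies in the space $\mathcal F$ of 1-periodic, square integrable functions with mean zero, whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Throughout, the prior is $\Pi=\pi_\theta\otimes\pi_f$, where $\pi_\theta$ is uniform on $[-\tau,\tau]$ and $0<\tau<1/2$. Expectation under the true parameter $(\theta_0,f_0)$ is denoted by $\mathbf E$. The efficient information and the normalised efficient score are

$$\tilde I=\tfrac12\|f_0'\|^2,\qquad \Delta=\frac1{2\tilde I}\int_0^1\big[f_0'(u)\,dW_1(u)-f_0'(u-\theta_0)\,dW_2(u)\big].$$

Given deterministic numbers $b_n$, we say that **BvM$(b_n)$** holds if

$$\mathbf E\,\sup_B\Big|\Pi(\theta\in B\mid X)-\mathcal N\Big(\theta_0+b_n+\frac{\Delta}{\sqrt n},\frac1{n\tilde I}\Big)(B)\Big|\to0. \tag{1}$$

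The usual theorem is BvM$(0)$. If BvM$(b_n)$ holds, then BvM$(b_n')$ holds exactly when $\sqrt n(b_n-b_n')\to0$, and the distance in (1) for $b_n'$ tends to one when $\sqrt n|b_n-b_n'|\to\infty$.

Let $\varepsilon_{2k}=\sqrt2\cos(2\pi k\cdot)$ and $\varepsilon_{2k+1}=\sqrt2\sin(2\pi k\cdot)$ for $k\ge1$. Our examples use three priors under which $f=\sum_{j\ge2}\sigma_j\nu_j\varepsilon_j$, with independent $\nu_j$.

- $\Pi^{\alpha}$ has standard normal $\nu_j$ and $\sigma_{2k}=\sigma_{2k+1}=(2k)^{-1/2-\alpha}$.
- $\Pi^{\alpha,*}$ has standard normal $\nu_j$ and $\sigma_j=j^{-1/2-\alpha}$.
- $\Pi^{\alpha,L}$ has the scales of $\Pi^\alpha$ and centred Laplace $\nu_j$ of variance one.

The first two come from [5]. For a Gaussian series prior put $w_j=2n\sigma_j^2/(1+2n\sigma_j^2)$ and

$$F_n(t)=\frac12\sum_{j\ge2}w_j\,\langle f_0+f_0(\cdot+t),\varepsilon_j\rangle\,\langle f_0'(\cdot+t),\varepsilon_j\rangle. \tag{2}$$

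With $f_{0,j}=\langle f_0,\varepsilon_j\rangle$, the quantity $\zeta_n^\sigma$ of [5] equals

$$\sqrt n\,F_n(0)=2\pi\sqrt n\sum_{k\ge1}k\,f_{0,2k}f_{0,2k+1}\,(w_{2k}-w_{2k+1}). \tag{3}$$

Define successive approximations of a zero of $F_n$ by

$$b_n^{(0)}=0,\qquad b_n^{(p+1)}=b_n^{(p)}+F_n(b_n^{(p)})/\tilde I.$$

**Proposition 1.** *Let $\alpha>1$, $\beta>1$ and $|\theta_0|<\tau$.*

*(a) Take $f_0=\sum_{j\ge2}j^{-1/2-\beta}\varepsilon_j$ and the prior $\Pi^{\alpha,*}$. Then BvM$(b_n)$ holds with $b_n$ the zero of (2) closest to the origin. For each integer $p\ge0$, BvM$(b_n^{(p)})$ holds if and only if*

$$\alpha<2\beta-\tfrac12+2p(\beta-1).$$

*If $\alpha$ is strictly larger than this threshold, the distance in (1) for $b_n^{(p)}$ tends to one.*

*(b) Take $f_0=\sum_{k\ge1}k^{-1/2-\beta}(2\varepsilon_{2k}+\varepsilon_{2k+1})$. The prior $\Pi^\alpha$ satisfies BvM$(0)$. The prior $\Pi^{\alpha,L}$ satisfies BvM$(b_n)$ with*

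$$b_n\asymp\frac1n\sum_{k\le N}k^{1+\alpha-\beta},\qquad N=n^{1/(1+\beta+\alpha\vee\beta)},$$

*and it satisfies BvM$(0)$ if and only if $\alpha<\max(2\beta-\frac32,\,3\beta-3)$.*

In part (a), $p=0$ is the classical centring and $p=1$ is that of [5], with a missing factor $\tilde I^{-1}$ restored. So the latter is wrong when $\alpha\ge4\beta-5/2$, and no fixed number of steps serves for all $\alpha$. In part (b) the two priors have the same mean and covariance. For $1<\alpha=\beta<3/2$ the Laplace prior has a bias of order $n^{-(2\beta-1)/(2\beta+1)}\gg n^{-1/2}$, although its regularity matches that of the curve.

Section 2 contains the general theorems and a discussion. They are proved in Section 3. The appendix, Section 4, treats series priors and proves Proposition 1.

## 2 The marginal posterior in the curve alignment model

Let $H^\beta=\{f\in\mathcal F:\sum_j j^{2\beta}\langle f,\varepsilon_j\rangle^2<\infty\}$. The true parameter is fixed and satisfies the following.

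*Condition* **(R)**. One has $|\theta_0|<\tau$, $f_0\in H^1$, and the smallest period of $f_0$ is 1.

This makes the shift identifiable and the information finite. In [5], $f_0$ is in addition continuously differentiable and belongs to $H^\beta$ for some $\beta>1$.

We write $Df=f'$ and $T_sf=f(\cdot+s)$. On the plane spanned by $\varepsilon_{2k},\varepsilon_{2k+1}$, called the $k$th harmonic, $T_s$ is a rotation and $D$ is antisymmetric. The projection onto the first $N$ harmonics is $P_N$. For a random variable $V$ we put $\|V\|_{\mathbf E}=(\mathbf EV^2)^{1/2}$. The same $W_1,W_2$ are used for all $n$.

### 2.1 Semiparametric structure

*Likelihood.* Define independent white noises by

$$\langle g,\xi_1\rangle=\int_0^1 g\,dW_1,\qquad \langle g,\xi_2\rangle=\int_0^1 g(u-\theta_0)\,dW_2(u),$$

and let $\langle g,T_t\xi_2\rangle=\langle T_{-t}g,\xi_2\rangle$. For $t=\theta-\theta_0$ in $\mathcal T=[-\tau-\theta_0,\tau-\theta_0]$, set

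$$m_t=\frac{f_0+T_tf_0}2,\qquad g_t=T_tf_0',\qquad \eta_t=\frac{\xi_1+T_t\xi_2}{\sqrt2},\qquad U_t=m_t+\frac{\eta_t}{\sqrt{2n}}.$$

Thus $U_t$ is the average of the two observed curves after alignment by $\theta$, and $\eta_t$ is a white noise. By Girsanov's formula the likelihood is $\exp(2n\langle f,U_t\rangle-n\|f\|^2)$. The posterior density of $t$ on $\mathcal T$ is therefore proportional to $e^{L(t)}$, where

$$L(t)=\Psi(U_t),\qquad \Psi(U)=\log\int e^{2n\langle f,U\rangle-n\|f\|^2}d\pi_f(f). \tag{4}$$

*The noise-free contrast.* Let $\phi(t)=\|m_t\|^2$. The map $t\mapsto m_t$ has the continuous derivative $g_t/2$ in $\mathcal F$, and $\phi$ is $\mathcal C^2$ with

$$\phi'(t)=\langle m_t,g_t\rangle,\qquad \phi''(t)=\tfrac12\|g_t\|^2-\langle Dm_t,g_t\rangle=-\tilde I+\tfrac14\|g_t-f_0'\|^2. \tag{5}$$

Moreover $\phi(0)-\phi(t)=\|T_tf_0-f_0\|^2/4$ is positive on $\mathcal T\setminus\{0\}$. Fix $t_0>0$ such that $[-t_0,t_0]\subset\mathcal T$ and $\phi''\le-\tilde I/2$ on this interval.

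*Local coordinates.* Given any $b_n\to0$, write $t=b_n+h/\sqrt n$ and

$$\Phi_n(h)=n\big[\phi(t)-\phi(b_n)-(t-b_n)\phi'(b_n)\big].$$

There is $c_0>0$ such that

$$\Phi_n(h)\to-\tilde Ih^2/2\ \text{ for fixed }h,\qquad \Phi_n(h)\le-c_0h^2\ \text{ for all }t\in\mathcal T\text{ and large }n. \tag{6}$$

The limit, and the bound for $|t|\le t_0$, follow from Taylor's formula. For $|t|\ge t_0$, $\Phi_n/n$ converges uniformly to $\phi(t)-\phi(0)$, which stays below a negative constant, while $h^2\le4n$.

Finally let

$$G(t)=\sqrt{2n}\,\langle m_t,\eta_t\rangle=\sqrt n\,\big(\langle m_t,\xi_1\rangle+\langle m_{-t},\xi_2\rangle\big).$$

Since $\|m_t-m_s\|\le\|f_0'\||t-s|/2$, we have $\|G(t)-G(s)\|_{\mathbf E}\le(n\tilde I)^{1/2}|t-s|$. For fixed $h$, continuity of $g_t$ gives

$$\sqrt n\,(m_t-m_{b_n})\to hf_0'/2,\qquad \|G(t)-G(b_n)-\tilde I\Delta h\|_{\mathbf E}\to0. \tag{7}$$

### 2.2 Prior

The prior $\pi_f$ is a probability measure on $\mathcal F$ and may depend on $n$. Consider the model $U=f+\eta/\sqrt{2n}$ with a white noise $\eta$, which is the experiment with known shift. In this model let $\hat f(U)$ be the posterior mean of $f$, and let $J(U)$ be $2n$ times its posterior covariance operator. Define

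$$\bar f_t=\mathbf E\hat f(U_t),\qquad F_n(t)=\langle\bar f_t,g_t\rangle,\qquad \zeta_n=\sqrt n\,F_n(0). \tag{8}$$

If $\pi_f$ is Gaussian with mean $\mu$ and covariance $C$, then $J=2nC(\mathrm{Id}+2nC)^{-1}$ is deterministic, of trace class, and $0\le J\le\mathrm{Id}$. Diagonalising $C$ gives, with $v=(\mathrm{Id}-J)\mu$,

$$\hat f(U)=JU+v,\qquad \Psi(U)=n\langle JU,U\rangle+2n\langle v,U\rangle+\text{const}. \tag{9}$$

For a Gaussian series prior, $J\varepsilon_j=w_j\varepsilon_j$ and (8) reduces to (2).

### 2.3 Normal approximation with bias, sufficient conditions

*Moments* **(M)**. For each $n$, $\pi_f$ is carried by $H^1$ and $\int\|f'\|^8d\pi_f(f)<\infty$. No uniformity in $n$ is required.

*Consistency in $H^1$* **(H)**. As $n\to\infty$,

$$\sup_{t\in\mathcal T}\mathbf E\|D(\hat f(U_t)-m_t)\|^2\to0.$$

*Variance* **(V)**. As $n\to\infty$,

$$\sup_{t\in\mathcal T}\mathbf E\|J(U_t)g_t-g_t\|^2\to0.$$

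Condition (H) asks that the posterior mean estimate the derivative consistently, at no particular rate. Condition (V) asks that, along the translates of the least favourable direction $-f_0'/2$, the posterior covariance be asymptotically that of the noise. Both suprema stand outside the expectations.

The next result shows that the conditions do not tie the regularity of the prior to that of $f_0$. Let $(e_j)$ be an orthonormal basis of $\mathcal F$ with $\|f'\|^2\asymp\sum j^2\langle f,e_j\rangle^2$. The Fourier basis and sufficiently smooth periodised wavelet bases qualify.

**Proposition 2.** *Let $\pi_f$ be the law of $\sum\sigma_j\nu_je_j$, for fixed $\sigma_j>0$ with $\sum j^2\sigma_j^2<\infty$. Let the $\nu_j$ be i.i.d. with an even continuous density $p$. Suppose $p/p_0$ is bounded away from zero and infinity for some everywhere positive log-concave density $p_0$. Then (M), (H) and (V) hold whenever (R) does.*

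This includes normal, Laplace and logistic coefficients, as well as some multimodal ones.

### 2.4 Main results

**Theorem 1.** *Assume (R), (M), (H) and (V). For large $n$, the equation $F_n(t)=0$ has a unique solution $b_n$ in $[-t_0,t_0]$. It satisfies*

$$b_n\to0,\qquad \sqrt n\,b_n=(1+o(1))\,\zeta_n/\tilde I, \tag{10}$$

*and BvM$(b_n)$ holds. In particular, BvM$(0)$ holds if and only if $\zeta_n\to0$.*

For Gaussian priors, local versions of (H) and (V) turn out to be necessary, once the $H^1$ norm is truncated at frequency $\sqrt n$. With $k_j=\lfloor j/2\rfloor$, put

$$\|f\|_n^2=\sum_{j\ge2}(k_j^2\wedge n)\langle f,\varepsilon_j\rangle^2.$$

**Theorem 2.** *Assume (R). Let $\pi_f$ be any sequence of Gaussian measures on $\mathcal F$, and let $b_n\to0$ be deterministic. Then BvM$(b_n)$ holds if and only if*

1. $\mathbf E\|\hat f(U_{b_n})-m_{b_n}\|_n^2\to0$,
2. $\|Jf_0'-f_0'\|\to0$,
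3. $\sqrt n\,F_n(b_n)\to0$.

For the priors of [5] this yields conditions on the scales alone.

**Corollary 1.** *Let $\pi_f$ be the Gaussian Fourier series prior with fixed, positive, square summable scales $\sigma_j$.*

*(a) Under (R), BvM$(b_n)$ holds for some deterministic $b_n\to0$ if and only if*

$$\sum_{j}\Big(1\wedge\frac{j^2}n\Big)w_j^2\to0. \tag{11}$$

*In that case all the conclusions of Theorem 1 hold. For non-increasing scales, (11) is equivalent to $\sigma_j=o(j^{-3/2})$.*

*(b) Let $\beta\ge1$. Then BvM$(0)$ holds at every parameter satisfying (R) with $f_0\in H^\beta$ if and only if (11) holds and*

$$|\sigma_{2k}^{-1}-\sigma_{2k+1}^{-1}|=O(k^{2\beta-1}).$$

These results have the following consequences.

- Under the conditions of Theorem 1, the prior affects neither the shape of the posterior, nor its width, nor the random fluctuation of its centre. Its whole effect is a deterministic translation, even when this is many posterior standard deviations long.
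- For $\Pi^\alpha$ and $\Pi^{\alpha,*}$, the assumptions of [5] are checked there on a subset of $\{\alpha>1+\sqrt3/2,\ \beta>3/2\}$, where $\beta$ is the regularity of $f_0$. By Corollary 1 the exact range is $\alpha>1$, for every parameter satisfying (R).
- It is observed in [5] that the bias disappears when the two scales of each harmonic are close. Part (b) says exactly how close they must be. For instance, $\Pi^{\alpha,*}$ satisfies BvM$(0)$ throughout $H^\beta$ if and only if $1<\alpha\le2\beta-1/2$.

### 2.5 Discussion

*Why the linear formula breaks down.* Theorem 1 of [5] states the bias as $\zeta_n/\sqrt n$. The last display of its proof gives $\zeta_n/(\tilde I\sqrt n)=b_n^{(1)}$, so the missing factor is only a slip. A more serious point is that the remainder there is $o_P(1+h^2)$, with $h=\sqrt n(\theta-\theta_0)$. This is enough for bounded $\zeta_n$. When $\zeta_n$ diverges, the posterior lives at $h$ of order $\zeta_n$, and such a remainder can move it by many standard deviations.

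Proposition 1 shows that this does happen. An example is $\beta=2$, $\alpha=6$, which lies in the region where the assumptions of [5] are stated to hold. The counterexample to the usual BvM theorem given in [5], with $\beta=2$ and $\alpha=4$, is unaffected.

*Related approaches.* The function $nF_n$ plays the role of the mean score of the marginal likelihood. So $\theta_0+b_n$ resembles a pseudo-true value in a misspecified model [11]. In [19] the effect of a Gaussian prior is similarly absorbed by centring at a penalised maximum likelihood estimator. Integrating out a Gaussian prior to obtain a quadratic criterion for a shift, as in (9), is done in [7]. Condition (11) says roughly that $o(n^{1/3})$ frequencies are fitted, in agreement with the critical dimension of [14]. The link between stationary priors and the absence of bias, visible in [5], is exploited in [17].

In [13] one observes $f$ and $K_\theta f$, and sufficient conditions for BvM$(0)$ are obtained for Gaussian and $p$-exponential priors. There $K_\theta-K_{\theta_0}$ must be smoothing, which rules out pure shifts. In [16] a prior-dependent correction of the functional is found by integrating by parts in the parameter. Our integration by parts is in the data, and needs no prior density.

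*Limitations.* Necessity is proved only for Gaussian priors and deterministic $b_n\to0$. We do not describe the posterior when (11) fails or when $f_0\notin H^1$, and we have not verified (V) for hierarchical priors.

## 3 Proofs of Theorems 1 and 2

We work with the derivative of $L$. The difficulty is that differentiating $U_t$ differentiates white noise. Lemma 1 controls the resulting term through a second order Stein identity, in which the convexity of $\Psi$ gives the second derivatives a favourable sign. Lemma 2 converts such estimates into convergence in total variation, in the manner of [9]. Both are stated after the first proof.

**Proof of Theorem 1.** By Lemma 1, $F_n-\phi'$ tends to zero uniformly on $\mathcal T$, and so does its Lipschitz constant. Since $\phi'(0)=0$ and $\phi''\le-\tilde I/2$ on $[-t_0,t_0]$, the function $F_n$ is eventually strictly decreasing on this interval. It has a unique zero $b_n$ there, and $b_n\to0$. Also

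$$F_n(0)=F_n(0)-F_n(b_n)=(\tilde I+o(1))\,b_n,$$

which is (10).

With $t=b_n+h/\sqrt n$ and $R$ as in Lemma 1, write $L(t)-L(b_n)=A_n(h)+R_n(h)$, where

$$A_n(h)=n\int_{b_n}^t[F_n(s)-F_n(b_n)]\,ds,\qquad R_n(h)=G(t)-G(b_n)+R(t)-R(b_n).$$

By Lemma 1, $|A_n(h)-\Phi_n(h)|\le\delta_n\|f_0'\|h^2/2$, so (6) gives condition (a) of Lemma 2. The increment bounds for $G$ and $R$, together with (7), give condition (b). Lemma 2 with $S_n=0$ concludes the proof. □

**Lemma 1.** *Assume (R) and (M). Let $\delta_n$ be the sum of the square roots of the suprema in (H) and (V), and let $R(t)=L(t)-n\int_0^tF_n-G(t)$. For all $s,t\in\mathcal T$,*

$$\|R(t)-R(s)\|_{\mathbf E}\le\delta_n\sqrt n\,|t-s|,\qquad |F_n(t)-\phi'(t)|\le\delta_n\|f_0\|,$$

*and $F_n-\phi'$ is Lipschitz on $\mathcal T$ with constant $\delta_n\|f_0'\|$.*

*Proof.* The second inequality follows from $F_n(t)-\phi'(t)=-\langle D(\bar f_t-m_t),T_tf_0\rangle$. We prove the other two claims in two steps.

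*Step 1: the prior is carried by $P_N\mathcal F$.* Then $\Psi$ is a smooth function of finitely many coordinates, with $\nabla\Psi=2n\hat f$ and $\nabla\hat f=J$. The matrix $J$ is symmetric and nonnegative.

Both $\hat f$ and $J$ grow at most polynomially. Indeed, the posterior given $u\in P_N\mathcal F$ is proportional to $e^{-n\|f-u\|^2}d\pi_f(f)$. If $\pi_f(\|f\|\le a)\ge1/2$, the posterior mean of $e^{n\|f-u\|^2}$ is at most $2e^{n(a+\|u\|)^2}$. By Jensen's inequality, that of $\|f-u\|^2$ is at most $(a+\|u\|)^2+1$.

Put $z=T_t\xi_2$. Differentiating $L$ pathwise and $G$ in mean square,

$$L'(t)=n\langle\hat f(U_t),g_t\rangle-\sqrt n\,\langle D\hat f(U_t),z\rangle,\qquad G'(t)=n\langle U_t-m_t,g_t\rangle-\sqrt n\,\langle Dm_t,z\rangle.$$

Hence $R'(t)=n(V_1-F_n(t))-\sqrt n\,V_2$, with

$$V_1=\langle\hat f(U_t)-U_t+m_t,g_t\rangle,\qquad V_2=\langle D(\hat f(U_t)-m_t),z\rangle.$$

The mean of $V_1$ is $F_n(t)$, and its gradient with respect to $\eta_t$ is $(J-\mathrm{Id})g_t/\sqrt{2n}$. The Gaussian Poincaré inequality gives

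$$\operatorname{Var}V_1\le\frac1{2n}\,\mathbf E\|J(U_t)g_t-g_t\|^2.$$

For $V_2$ we use the following identity of Stein [20], in the form given by Bellec and Zhang [1]. If $y$ is a standard normal vector and $\psi$ is a $\mathcal C^1$ vector field, with $\psi$ and $\nabla\psi$ of polynomial growth, then

$$\mathbf E\big(\langle\psi(y),y\rangle-\operatorname{tr}\nabla\psi(y)\big)^2=\mathbf E\|\psi(y)\|^2+\mathbf E\operatorname{tr}\big[(\nabla\psi(y))^2\big].$$

Condition on $\xi_1$, and take $y=P_Nz$ and $\psi=D(\hat f(U_t)-P_Nm_t)$. Then $\nabla\psi=DJ/(2\sqrt n)$. The matrix $J^{1/2}DJ^{1/2}$ is antisymmetric, so

$$\operatorname{tr}(DJ)=0,\qquad \operatorname{tr}\big[(DJ)^2\big]=-\|J^{1/2}DJ^{1/2}\|_{HS}^2\le0.$$

Therefore $\mathbf E\langle\psi,y\rangle^2\le\mathbf E\|\psi\|^2$. The remaining part of $V_2$ is the independent centred normal variable $-\langle D(m_t-P_Nm_t),z\rangle$. Adding the second moments,

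$$\mathbf EV_2^2\le\mathbf E\|D(\hat f(U_t)-m_t)\|^2.$$

Thus $\|R'(t)\|_{\mathbf E}\le\delta_n\sqrt n$, and Minkowski's inequality gives the first claim.

Next, $\bar f_t$ lies in $P_N\mathcal F$ and has derivative $\mathbf EJ(U_t)g_t/2$. By (5),

$$F_n'(t)-\phi''(t)=\tfrac12\langle\mathbf EJ(U_t)g_t-g_t,g_t\rangle-\langle D(\bar f_t-m_t),g_t\rangle, \tag{12}$$

which is at most $\delta_n\|f_0'\|$ in absolute value.

*Step 2: general priors.* Fix $n$. A superscript $N$ refers to the image of $\pi_f$ under $P_N$. Let $Q_f$ be the law of $U=f+\eta/\sqrt{2n}$ and let $\bar Q=\int Q_f\,d\pi_f(f)$.

Under the Bayesian joint law of $(f,U)$, the quantities $\hat f^N$ and $J^N/(2n)$ are the conditional mean and covariance of $P_Nf$ given $P_NU$. By (M), $P_Nf\to f$ in $L^8$ for the $H^1$ norm. The convergence theorem for Hilbert-valued martingales then shows that $\hat f^N\to\hat f$ in $H^1$ norm and $J^N\to J$ in Hilbert-Schmidt norm, both in $L^4(\bar Q)$.

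With $a$ as in Step 1, convexity of $x\mapsto1/x$ gives

$$\int\Big(\frac{dQ_m}{d\bar Q}\Big)^2d\bar Q\le2\sup_{\|f\|\le a}\int\Big(\frac{dQ_m}{dQ_f}\Big)^2dQ_f\le2e^{2n(a+\|m\|)^2}.$$

By the Cauchy-Schwarz inequality, the two convergences also hold in $L^2(Q_{m_t})$, uniformly in $t$. So $\delta_n$ is finite, $\delta_n^N\to\delta_n$, and $F_n^N\to F_n$ uniformly. The Lipschitz bound passes to the limit.

Finally, $e^{\Psi^N(U)}$ is the $Q_0$-conditional expectation of $e^{\Psi(U)}=d\bar Q/dQ_0>0$ given $P_NU$. Hence $\Psi^N\to\Psi$ almost surely under $Q_0$, and under each equivalent measure $Q_{m_t}$. Thus $R^N(t)-R^N(s)\to R(t)-R(s)$ almost surely, and Fatou's lemma gives the first claim. □

**Lemma 2.** *Let $H_n$ be intervals which eventually contain any given compact set. Let $p_n$ be a random density on $H_n$ proportional to $\exp(A_n+R_n+S_n)$, all terms being jointly measurable. Suppose that the following bounds hold on $H_n$ for some $c,C>0$ and all large $n$, and that the limits hold in probability for each fixed $h$.*

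*(a) $A_n$ is deterministic, $A_n(h)\le C-ch^2$, and $A_n(h)\to-\tilde Ih^2/2$.*

*(b) $\|R_n(h)\|_{\mathbf E}\le C(1+|h|)$, $\ \|R_n(h)-R_n(h')\|_{\mathbf E}\le C(1+|h|)|h-h'|$ for $|h-h'|\le1$, and $R_n(h)\to\tilde I\Delta h$.*

*(c) $\mathbf Ee^{2S_n(h)}\le Ce^{ch^2}$ and $S_n(h)\to0$.*

*Then $\mathbf E\int|p_n-p_\infty|\to0$, where $p_\infty$ is the density of $\mathcal N(\Delta,1/\tilde I)$.*

*Proof.* We chain on $[j,j+1]\cap H_n$. At dyadic level $l$ there are $2^l$ increments of $R_n$, and their maximum has norm at most a constant times $(1+|j|)2^{-l/2}$. So $R_n$ has a continuous version whose supremum in absolute value on this interval has norm $O(1+|j|)$. By Fubini's theorem, using this version does not change the measure with density $p_n$. Consequently $M_n=\sup_h|R_n(h)|/(1+|h|)^{7/4}$ satisfies

$$\mathbf EM_n^2\lesssim\sum_{j\in\mathbb Z}(1+|j|)^{-3/2}<\infty.$$

Let $q_n=\mathbf 1_{H_n}e^{A_n+R_n+S_n}$ and $q(h)=e^{\tilde I\Delta h-\tilde Ih^2/2}$. Fix $M$ and let $\Omega_n=\{M_n\le M,\ |\Delta|\le M\}$. On $\Omega_n$ we have $A_n+R_n\le C_M-3ch^2/4$, so by (c)

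$$\|\mathbf 1_{\Omega_n}q_n(h)\|_{\mathbf E}\le C_M'e^{-ch^2/4},\qquad \mathbf 1_{\Omega_n}q(h)\le e^{\tilde IM|h|-\tilde Ih^2/2}.$$

For each $h$, the variable $\mathbf 1_{\Omega_n}|q_n(h)-q(h)|$ tends to zero in probability and is bounded in $L^2$, so its mean tends to zero. Dominated convergence gives $\mathbf E\mathbf 1_{\Omega_n}\int|q_n-q|\to0$. As $M$ is arbitrary, $\int|q_n-q|\to0$ in probability. It remains to note that $\int|p_n-p_\infty|\le2\wedge(2\int|q_n-q|/\int q)$. □

**Proof of Theorem 2.** Write $b=b_n$, $t=b+s$ and $s=h/\sqrt n$. Put

$$d=m_t-m_b,\qquad r=\bar f_b-m_b,\qquad x_t=\bar f_t-m_t=r+(J-\mathrm{Id})d.$$

By (9), up to a constant, $L=L_0+L_1+L_2$ with

$$L_0(t)=n\langle Jm_t,m_t\rangle+2n\langle v,m_t\rangle,\qquad L_1(t)=G(t)+\sqrt{2n}\,\langle x_t,\eta_t\rangle,\qquad L_2(t)=\tfrac12\big(\langle J\eta_t,\eta_t\rangle-\operatorname{tr}J\big).$$

The term $L_i$ belongs to the $i$th Wiener chaos of $(\xi_1,\xi_2)$. The quantity in condition 1 equals

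$$\|r\|_n^2+\frac1{2n}\sum_j(k_j^2\wedge n)\|J\varepsilon_j\|^2. \tag{13}$$

*The deterministic term.* Write $2d=sg_b+e$. From $L_0(t)-L_0(b)=2n\langle\bar f_b,d\rangle+n\langle Jd,d\rangle$ and $\langle r,g_b\rangle=F_n(b)-\phi'(b)$ we get

$$L_0(t)-L_0(b)=h\sqrt n\,F_n(b)+\Phi_n(h)-n\langle(\mathrm{Id}-J)d,d\rangle+n\langle r,e\rangle. \tag{14}$$

Recall that $|e^{ix}-1-ix|\le\min(x^2/2,2|x|)$. So the norm of the $k$th harmonic of $e$ is at most that of $f_0'$ multiplied by

$$\min(\pi ks^2,2|s|)\le\pi(k\wedge\sqrt n)\,(s^2+|s|/\sqrt n).$$

The Cauchy-Schwarz inequality gives

$$n|\langle r,e\rangle|\le\pi\|r\|_n\|f_0'\|\,(h^2+|h|). \tag{15}$$

*Sufficiency.* Assume conditions 1–3. By condition 2 and (7), $\sqrt n\|(J-\mathrm{Id})d\|\to0$ for fixed $h$. Since $J\le\mathrm{Id}$, relations (6), (14) and (15) show that $A_n(h)=L_0(t)-L_0(b)$ satisfies (a) of Lemma 2.

Let $P=P_{\lfloor\sqrt n\rfloor}$, $P^\perp=\mathrm{Id}-P$ and $J^\perp=J-PJP$. Up to a constant, $L_1+L_2=G+N_1+N_2+S_n$, where

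$$N_1(t)=\sqrt{2n}\,\langle Px_t,\eta_t\rangle,\qquad N_2(t)=\tfrac12\langle PJP\eta_t,\eta_t\rangle,$$

$$S_n(h)=\sqrt{2n}\,\langle P^\perp x_t,\eta_t\rangle+\tfrac12\big(\langle J^\perp\eta_t,\eta_t\rangle-\operatorname{tr}J^\perp\big).$$

Let $R_n(h)$ be the increment of $G+N_1+N_2$ between $b$ and $t$. We have

$$N_1(t)-N_1(b)=\sqrt{2n}\,\langle P(J-\mathrm{Id})d,\eta_t\rangle+\sqrt n\,\langle(T_{-t}-T_{-b})Pr,\xi_2\rangle.$$

As $\|DPr\|\le2\pi\|r\|_n$, its norm is at most $\sqrt{2n}\|(J-\mathrm{Id})d\|+2\pi|h|\|r\|_n$. This is $O(|h|)$ uniformly, and tends to zero for fixed $h$. Differentiating $N_1$ and using $\|x_t\|_n\le\|r\|_n+\sqrt n\|d\|$,

$$n^{-1/2}\|N_1'(t)\|_{\mathbf E}\le\|f_0'\|+2\pi\|x_t\|_n\lesssim1+|h|.$$

Next, $N_2'(t)=-\frac12\langle B(\xi_1+z),z\rangle$ with $z=T_t\xi_2$ and $B=DPJP$. The trace of $B$ is zero, so $\|N_2'(t)\|_{\mathbf E}\le\|B\|_{HS}$, which is $o(\sqrt n)$ by (13). Together with the properties of $G$, this proves (b).

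By (13), $\|J^\perp\|_{HS}\le2\|P^\perp J\|_{HS}\to0$. Also, uniformly in $h$,

$$\sqrt n\,\|P^\perp x_t\|\le\|r\|_n+|h|\big(\|P^\perp J\|_{HS}\|f_0'\|+\|P^\perp f_0'\|\big)=o(1)(1+|h|).$$

So $S_n(h)\to0$ in mean square. If $\lambda_i$ are the eigenvalues of $J^\perp$, the Cauchy-Schwarz inequality gives, for large $n$,

$$\big(\mathbf Ee^{2S_n(h)}\big)^2\le e^{16n\|P^\perp x_t\|^2}\prod_i\frac{e^{-2\lambda_i}}{\sqrt{1-4\lambda_i}}=e^{o(1)(1+h^2)}.$$

This proves (c), and Lemma 2 yields BvM$(b_n)$.

*Necessity.* Assume BvM$(b_n)$, and let $p_n$ be the posterior density of $h$. Then $\int\mathbf E|p_n(h)-p_\infty(h)|\,dh\to0$. It is enough to prove conditions 1–3 along some subsequence of any given subsequence. We may therefore assume that $p_n(h)\to p_\infty(h)$ in probability for all $h$ in a set $\mathcal H$ of full Lebesgue measure.

Fix $h'\in\mathcal H$ and put $t'=b+h'/\sqrt n$. For $h\in\mathcal H$, in probability,

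$$L(t)-L(t')-\tilde I\Delta(h-h')+\tilde I(h^2-h'^2)/2\to0.$$

On the sum of the chaoses of order at most two, $\mathbf EV^4\le81(\mathbf EV^2)^2$ by hypercontractivity [10, Chapter 5]. By the Paley-Zygmund inequality, convergence to zero in probability there implies convergence in mean square. Hence each of the three chaos components of the last display tends to zero in mean square.

By (7), the component of order one gives

$$\sqrt n\,\|x_t-x_{t'}\|\to0,\qquad \sqrt n\,\|T_{-t}x_t-T_{-t'}x_{t'}\|\to0.$$

Since $x_t-x_{t'}=(J-\mathrm{Id})(m_t-m_{t'})$, the first limit for some $h\ne h'$ gives condition 2. It follows that $\sqrt n\|x_t-r\|\to0$ for each fixed $h$. The second limit thus becomes $\sqrt n\|(T_{-t}-T_{-t'})r\|\to0$.

The component of order two contains $\frac12\langle J\xi_1,(T_t-T_{t'})\xi_2\rangle$, which is orthogonal to its other terms. Hence $\|(T_{-t}-T_{-t'})J\|_{HS}\to0$. Combining the last two limits, for almost every $y=h-h'$,

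$$\sum_j\sin^2\Big(\frac{\pi k_jy}{\sqrt n}\Big)\Big(n\langle r,\varepsilon_j\rangle^2+\tfrac12\|J\varepsilon_j\|^2\Big)\to0.$$

By Egorov's theorem the convergence is uniform on a set $E\subset[0,1]$ of positive measure. The function $\lambda\mapsto\int_E\sin^2(\pi\lambda y)\,dy$ is continuous and positive on $(0,\infty)$. It is of order $\lambda^2$ at zero and tends to $|E|/2$ at infinity. It is therefore at least a positive constant times $1\wedge\lambda^2$. Integrating over $E$ shows that (13) tends to zero, which is condition 1.

Finally, conditions 1 and 2 reduce (14) to $h\sqrt nF_n(b)-\tilde Ih^2/2+o(1)$. The component of order zero then gives $(h-h')\sqrt nF_n(b)\to0$, which is condition 3. □

## 4 Appendix, checking the conditions and computing the bias

**Proof of Proposition 2.** A log-concave density is bounded and has all moments. So does $p$, and (M) follows from Minkowski's inequality.

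The posterior with known shift is a product over the coordinates in the basis $(e_j)$. Its $j$th mean is $\psi_j(\langle U,e_j\rangle)$ for an odd function $\psi_j$, and $J$ is diagonal with entries $\psi_j'(\langle U,e_j\rangle)$. By the Brascamp-Lieb inequality [3], a density proportional to $e^{-n(x-u)^2}$ times a log-concave function has variance at most $1/(2n)$. Replacing $p_0$ by $p$ multiplies the posterior density by at most $\Lambda=\sup(p/p_0)/\inf(p/p_0)$. Hence $0\le\psi_j'\le\Lambda$ and $|\psi_j(u)|\le\Lambda|u|$.

Fix $j$. Given the observation $u$, the posterior density of $\sqrt{2n}(\langle f,e_j\rangle-u)$ is proportional to $e^{-x^2/2}p\big((u+x/\sqrt{2n})/\sigma_j\big)$. By dominated convergence, $\psi_j(u)\to u$ and $\psi_j'(u)\to1$, locally uniformly in $u$. With the preceding bounds, this shows that each single coordinate contributes $o(1)$ to (H) and (V), uniformly in $t$.

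It remains to bound the tails. The $j$th term of (V) is at most $\Lambda^2\langle g_t,e_j\rangle^2$, and $\{g_t\}$ is compact in $\mathcal F$. This proves (V).

For (H), let $z\sim\mathcal N(0,1/(2n))$. For any real $m$,

$$|\psi_j(m+z)-m|\le(1+\Lambda)|m|+|\psi_j(z)|.$$

We claim that $\mathbf E\psi_j(z)^2\lesssim\sigma_j^2$, uniformly in $j$ and $n$. If $n\sigma_j^2\ge1$, use $|\psi_j(z)|\le\Lambda|z|$. Otherwise, with $\pi_j$ the law of $\sigma_j\nu_j$,

$$\psi_j(z)^2\le\frac{\int x^2e^{2nxz-nx^2}d\pi_j(x)}{\int e^{2nxz-nx^2}d\pi_j(x)}.$$

The denominator is at least $e^{-\operatorname{Var}\nu_j}$ by Jensen's inequality, and the numerator has mean $\sigma_j^2\operatorname{Var}\nu_j$. This proves the claim.

So the $j$th coordinate contributes at most a constant times $j^2(\langle m_t,e_j\rangle^2+\sigma_j^2)$ to (H). As $\{m_t\}$ is compact in $H^1$, the tails of this series are uniformly small. □

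**Proof of Corollary 1.** (a) Put $\rho_j=1-w_j$ and $\bar\rho_k=\rho_{2k}\vee\rho_{2k+1}$. Differentiating (2) harmonic by harmonic shows that (12) remains valid. That is, $F_n'-\phi''=\kappa_n$ with

$$\kappa_n(t)=\langle D(\mathrm{Id}-J)m_t,g_t\rangle-\tfrac12\langle(\mathrm{Id}-J)g_t,g_t\rangle. \tag{16}$$

Each of $|F_n-\phi'|$, $|\kappa_n|$ and $\|D(\bar f_t-m_t)\|^2$ is bounded, uniformly in $t$, by a constant times

$$\sum_k\bar\rho_kk^2(f_{0,2k}^2+f_{0,2k+1}^2).$$

This bound justifies the differentiation, and it tends to zero by dominated convergence. So the first paragraph of the proof of Theorem 1 applies, and gives the zero $b_n$ and (10).

Condition 2 of Theorem 2 holds because $w_j\to1$ for each $j$. By (13), condition 1 is equivalent to (11), whatever the sequence at which it is evaluated. The zero $b_n$ satisfies condition 3. This proves the first two assertions.

Suppose $\sigma_j^2\le\epsilon j^{-3}$ for $j\ge j_0$. Then

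$$\sum_j j^2w_j^2\le j_0^3+\sum_jj^2(1\wedge2n\epsilon j^{-3})^2\lesssim j_0^3+n\epsilon.$$

Hence $\sigma_j=o(j^{-3/2})$ implies (11). Conversely, let the scales be non-increasing, with $\sigma_i^2\ge\epsilon i^{-3}$ for some $\epsilon\in(0,1)$ and infinitely many $i$. For $n=\lceil i^3/\epsilon\rceil$ we have $w_j\ge2/3$ for all $j\le i$. The sum in (11) is then at least a constant times $\epsilon$.

(b) By (a), we may assume (11), and must decide when (3) tends to zero for all the $f_0$ considered. For these functions, the sequence $(k^{2\beta}f_{0,2k}f_{0,2k+1})_k$ ranges over all of $\ell^1$. For fixed $k$, $\sqrt n(w_{2k}-w_{2k+1})\to0$. By dominated convergence and the Banach-Steinhaus theorem, the required property is equivalent to

$$\sup_n\sqrt{2n}\,|w_{2k}-w_{2k+1}|=O(k^{2\beta-1}).$$

Let $a\le a'$ be the numbers $\sigma_{2k}^{-1},\sigma_{2k+1}^{-1}$ in increasing order, and let $x=2n$. Then

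$$\sqrt{2n}\,|w_{2k}-w_{2k+1}|=(a'-a)\,\frac{x^{3/2}(a+a')}{(x+a^2)(x+a'^2)}.$$

The fraction is always at most 1. It is at least $1/9$ when $a'^2\le x\le2a'^2$, which holds for some $n$ once $k$ is large. □

**Proof of Proposition 1(a).** Corollary 1 gives BvM$(b_n)$. Since $F_n(b_n)=0$,

$$b_n-b_n^{(p+1)}=\frac1{\tilde I}\int_{b_n^{(p)}}^{b_n}\big(\tilde I+F_n'(t)\big)\,dt. \tag{17}$$

Let $K=(2n)^{1/(2\alpha+1)}$ and $x_j=(j/K)^{2\alpha+1}$, so that $\rho_j=x_j/(1+x_j)$. By (3),

$$F_n(0)\asymp\sum_kk^{-1-2\beta}\frac{x_{2k}}{(1+x_{2k})^2}.$$

If $\alpha\le\beta-1/2$, this is $O(n^{-1}\log n)$. Then (10) and (17) show that $b_n$ and each $b_n^{(p)}$ are $o(n^{-1/2})$, as required.

Now let $\alpha>\beta-1/2$. Splitting the sum at $K$ gives $b_n\asymp F_n(0)\asymp K^{-2\beta}$. We claim that

$$\tilde I+F_n'(t)=\tfrac14\|g_t-f_0'\|^2+\kappa_n(t)\asymp K^{2-2\beta}\quad\text{uniformly on }[0,b_n]. \tag{18}$$

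Take $a=\min(1,\beta-1)$, so that $1-1/\beta<a<2\beta-2$. Using $1\wedge(kt)^2\le(kt)^a$, we have on $[0,b_n]$

$$\|g_t-f_0'\|^2\lesssim\sum_kk^{1-2\beta}(kt)^a\lesssim K^{-2\beta a}=o(K^{2-2\beta}).$$

Next, by (16),

$$\kappa_n(0)=\sum_k(2\pi k)^2\Big[\rho_{2k}\big(f_{0,2k}^2-\tfrac12f_{0,2k+1}^2\big)+\rho_{2k+1}\big(f_{0,2k+1}^2-\tfrac12f_{0,2k}^2\big)\Big].$$

For $k$ beyond a constant, both inner brackets are positive and of order $k^{-1-2\beta}$. The finitely many other terms are $O(1/n)=o(K^{2-2\beta})$. Hence

$$\kappa_n(0)\asymp\sum_k\bar\rho_kk^{1-2\beta}\asymp K^{2-2\beta}.$$

Finally, bounding the increment of (16) harmonic by harmonic and applying the Cauchy-Schwarz inequality,

$$|\kappa_n(t)-\kappa_n(0)|\lesssim\Big(\sum_k\bar\rho_k^{\,2}k^{1-2\beta}\Big)^{1/2}\|g_t-f_0'\|=o(K^{2-2\beta}).$$

This proves (18). By (17) and induction on $p$, for large $n$ we have $b_n^{(p)}\in[0,b_n]$ and

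$$\sqrt n\,(b_n-b_n^{(p)})\asymp K^{\alpha+\frac12-2\beta-2p(\beta-1)}.$$

The remark following (1) completes the proof. □

**Proof of Proposition 1(b).** For $\Pi^\alpha$ the sum (3) vanishes, and Corollary 1 applies. For $\Pi^{\alpha,L}$, Proposition 2 and Theorem 1 apply, and we need the order of $\zeta_n$.

Consider the density proportional to $\exp(xy-x^2/2-\lambda|x|)$. Write its mean as $y-s(y)$, and let $S$ be the convolution of $s$ with the standard normal density $\varphi$. Put $\Gamma(\mu,\lambda)=2S(\mu)-S(2\mu)$. Rescale each coordinate by $\sqrt{2n}$ in $\zeta_n=\sqrt n\langle\bar f_0-f_0,f_0'\rangle$. This gives

$$\zeta_n=\sqrt2\,\pi\sum_kk^{1/2-\beta}\,\Gamma(\mu_k,\lambda_k),\qquad \mu_k=\sqrt{2n}\,k^{-1/2-\beta},\qquad \lambda_k=\frac{(2k)^{1/2+\alpha}}{\sqrt n}.$$

We show that for $\mu,\lambda>0$,

$$0\le\Gamma\lesssim\min(\lambda,\mu,\lambda\mu^3),\qquad\text{and}\qquad \Gamma\ge\lambda/2\ \text{ if }\mu\ge\lambda+2. \tag{19}$$

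*Upper bound.* Integration by parts shows that $s(y)$ is $\lambda$ times the mean of $\operatorname{sign}x$, so $|s|\le\lambda$. The function $s$ is odd, and $s'=1-\operatorname{Var}x\in[0,1]$. Hence $0\le S(\mu)\le\lambda\wedge\mu$. Also $S$ is odd and $|S'''|\le\lambda\int|\varphi'''|$, so $S(\mu)=S'(0)\mu+O(\lambda\mu^3)$. These facts give the upper bound.

*Lower bound.* The probability of $\{x<0\}$ is at most its value under $\mathcal N(y-\lambda,1)$, because $|x|\ge x$ with equality for $x\ge0$. For $\mu\ge\lambda+2$, its average over $y\sim\mathcal N(\mu,1)$ is thus at most $\int_{\sqrt2}^\infty\varphi<1/8$. So $S(\mu)\ge3\lambda/4$, while $S(2\mu)\le\lambda$.

*Sign.* We show that the third cumulant of $x$, which equals $-s''(y)$, is nonnegative for $y\ge0$. The argument is the four-copy device used for the GHS inequality in [8]. Take independent copies $x_1,\dots,x_4$ and set

$$a=\tfrac12(x_1+x_2+x_3+x_4),\qquad b=\tfrac12(x_1+x_2-x_3-x_4),$$

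$$c=\tfrac12(x_1-x_2+x_3-x_4),\qquad d=\tfrac12(x_1-x_2-x_3+x_4).$$

The third cumulant is $2\,\mathbf E[bcd]$. The density of $(a,b,c,d)$ is proportional to

$$\exp\big(2ya-\tfrac12(a^2+b^2+c^2+d^2)-\lambda\ell\big),\qquad \ell=\big(|a+b|\vee|c+d|\big)+\big(|a-b|\vee|c-d|\big).$$

Fix the four absolute values, and let $A=|a|+|b|$, $A'=\big||a|-|b|\big|$, $B=|c|+|d|$ and $B'=\big||c|-|d|\big|$. If $abcd>0$, then $\ell$ equals $\ell_+=(A\vee B)+(A'\vee B')$. If $abcd<0$, it equals $\ell_-=(A\vee B')+(A'\vee B)\ge\ell_+$. Summing $bcd$ times the density over the sixteen choices of signs gives a positive multiple of

$$|bcd|\,\sinh(2y|a|)\,\big(e^{-\lambda\ell_+}-e^{-\lambda\ell_-}\big)\ge0.$$

So $s''\le0$ on $[0,\infty)$, and for $\mu\ge0$

$$S''(\mu)=\int_0^\infty s''(y)\,[\varphi(\mu-y)-\varphi(\mu+y)]\,dy\le0.$$

As $S(0)=0$, concavity gives $\Gamma\ge0$. This proves (19).

*Summation.* For a small constant $c_1>0$ and $k\le c_1N$, we have $\mu_k\ge\lambda_k+2$. By (19), the terms with $k\le N$ therefore add up to a quantity of exact order $n^{-1/2}\sum_{k\le N}k^{1+\alpha-\beta}$.

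For $k>N$, use $\Gamma\lesssim\mu_k$ if $\alpha\ge\beta$, and $\Gamma\lesssim\lambda_k\mu_k^3$ if $\alpha<\beta$. In both cases these nonnegative terms add up to $O(n^{-1/2}N^{2+\alpha-\beta})$. Hence

$$\zeta_n\asymp n^{-1/2}\sum_{k\le N}k^{1+\alpha-\beta},$$

and (10) gives the order of $b_n$. Finally, $\zeta_n\to0$ if and only if $2(2+\alpha-\beta)<1+\beta+\alpha\vee\beta$, that is, $\alpha<\max(2\beta-\frac32,3\beta-3)$. □
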